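\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathbb L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\T}{\mathsf T}
\newcommand{\car}{\mathbf 1}
\newcommand{\ee}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Two-sided bounds on Wasserstein distances]{Dimension-free two-sided bounds on Wasserstein distances to Poisson and Gaussian measures}
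\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G55, 60H07, 49Q22, 42B25}
\keywords{Configuration space, Poisson measure, Wasserstein distance, Rubinstein distance, F\"ollmer coupling, square function, Riesz transform}

\begin{abstract}
Let $\mu$ be a homogeneous Poisson measure on the configuration space over $\R^d$, equipped with the $\ell^2$ matching distance. For every $1<p<\infty$, we show that the $L^p$-Wasserstein distance from $\mu$ to an absolutely continuous measure is comparable to the $L^p$ norm of a square function, built from the logarithmic gradient of the density along the heat flow. The constants depend only on $p$, and no bound on the density is assumed. Moreover, one explicit coupling, obtained by time reversal, is optimal up to such a constant for all these exponents at once. The same holds on flat tori and for F\"ollmer's coupling in Gaussian space, uniformly in the dimension. For the Rubinstein distance, $p=1$, we obtain the upper bound only, and the lower bound fails on the torus. We give applications to interpolation, tensorization and convergence to equilibrium.
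\end{abstract}

\maketitle

\section{Introduction}

Let $\Gamma$ be the space of locally finite configurations of points in $\R^d$, and let $\mu$ be a Poisson measure on $\Gamma$ with constant intensity. Two configurations are compared by matching their atoms: $\rho(\omega,\eta)^2$ is the infimum, over all matchings, of the sum of the squared lengths. Given a probability measure $\nu$ on $\Gamma$ and $p\ge1$, the associated transportation cost is
\[
W_p(\mu,\nu)=\inf\big\{\E[\rho(\omega,\eta)^p]^{1/p}:\ \omega\sim\mu,\ \eta\sim\nu\big\},
\]
and $W_1$ is called the Rubinstein distance. Since there are infinitely many atoms to move, it is not even clear when this cost is finite. For finite point processes and $p=2$, that question was settled in \cite{Dec}.

Decreusefond, Joulin and Savy \cite{DJS} set out to estimate the cost from the density $L$ of $\nu$. They bounded $W_1$ by a norm of $\int_0^\infty\nabla P_tL\dd t$, where $P_t$ is the semi-group of independent Brownian particles and $\nabla$ is the differential gradient. Related bounds by negative Sobolev norms are known on Wiener space \cite{FU} and on manifolds \cite{Led}. They are linear in $L$, and their converses require bounds on the density, see \cite{Pey}. Another classical estimate integrates in time the $L^p$ norm of $\nabla\log P_tL$, see \cite{OV,LNP}. It adds up the contributions of all scales and ignores the cancellations between them.

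Our aim is an expression in terms of the density which has the right order for every $\nu$. Start from a configuration $X$ with law $\nu$ and let its atoms perform independent Brownian motions. Call $X_t$ their positions and $L_t$ the density of their law with respect to $\mu$, so that $L_t=P_tL$ when $\nu=L\mu$. Set
\[
u_t=\nabla\log L_t(X_t),\qquad S=\int_0^\infty u_t\dd t,\qquad A=\int_0^\infty t\,|u_t|^2\dd t .
\]
Our first main result, Theorem~\ref{T:main}, states that for $1<p<\infty$ the distance $W_p(\mu,\nu)$ is finite exactly when the densities $L_t$ exist and $\sqrt A\in L^p$. In that case the configuration $X-S$ has law $\mu$, and
\begin{equation}\label{eq:main}
W_p(\mu,\nu)\le\|S\|_p\le C_p\,\big\|\sqrt A\big\|_p\le C_p'\,W_p(\mu,\nu),
\end{equation}
with constants depending only on $p$. Thus a single coupling, defined without any optimization, solves all these transportation problems up to a constant factor. The same proof applies to the uniform measure on a flat torus. Our second main result, Theorem~\ref{T:gauss}, is the Gaussian version, in which $(X,X-S)$ is the coupling given by F\"ollmer's process \cite{Fol,Leh}. That coupling has been widely used to bound Wasserstein distances from above \cite{Leh,EMZ,Mik}, see also \cite{AXY}. We show that for $1<p<\infty$ it never loses more than a dimension-free factor.

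We claim no novelty for $p=2$, which can be assembled from known facts. Indeed, $\E[A]$ is twice the time integral of the relative entropy, which is controlled by the evolution variational inequality of Erbar and Huesmann \cite{EH}, while $\E|S|^2$ is computed by orthogonality, as in \cite[Section~3.1]{Mik}. For $p\neq2$ there is no such identity, and to our knowledge the last inequality in \eqref{eq:main} is new in all three settings. On the torus, its linearization at $\nu=\mu$ is already the dimension-free $L^p$ bound for the projection onto gradient fields. It is thus a nonlinear counterpart of the Riesz transform inequalities of Meyer \cite{Mey} and Bakry \cite{Bak}. For the same reason it fails on the torus when $p=1$, where we prove only the first two inequalities.

The proof cuts the time axis at the last instant $\tau$ when $|L_t(X_t)-1|\ge1/2$. After $\tau$ the problem can be linearized, and we use a Littlewood--Paley inequality along Brownian paths. Before $\tau$, the density may be very large on arbitrarily many scales, because the dimension is unbounded. There we interpolate between $\mu$ and $\nu$ along an arbitrary coupling. This bounds $\int_0^\tau\log L_t(X_t)\dd t$, path by path, in terms of the displacements $S$ of the intermediate measures. The former quantity is quadratic in the unknown and the latter is linear, so the estimate closes.

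Section~\ref{sec:prelim} collects the required facts on the heat flow and its time reversal. The upper bound, the square function estimates and the two main theorems are proved in Section~\ref{sec:bounds}. Section~\ref{sec:appl} contains the applications and discusses the endpoints.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|_p$ is the $L^p$ norm (or quasi-norm) of a random variable, and $t_j=2^j$ for $j\in\Z$. The letter $C$ denotes constants which depend only on the exponents involved. In particular, they depend neither on $d$ nor on the intensity of $\mu$.

\subsection{Distances on the configuration space}
Configurations are locally finite counting measures, and $\Gamma$ carries the vague topology. Let $\HH=\ell^2(\N;\R^d)$, with norm $|\cdot|$. A sequence $z\in(\R^d)^\N$ is a \emph{labelling} of the measure $[z]=\sum_i\delta_{z^i}$. Functions on $\Gamma$ are regarded as functions of $z$, equal to zero when $[z]$ is not locally finite. We fix a measurable labelling $e(\omega)$ of the infinite configurations, so that
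\[
\rho(\omega,\eta)=\inf\{|h|:\ h\in\HH,\ [e(\omega)+h]=\eta\}.
\]
This is the distance of \cite{RS}, denoted by $\rho_2$ in \cite{DJS}.

A \emph{displacement} from $\mu$ to $\nu$ is a random pair $(Y,D)$, where $Y=e(\omega)$ with $\omega\sim\mu$, where $D$ takes values in $\HH$, and where $[Y+D]\sim\nu$. By measurable selection, $W_p(\mu,\nu)$ is the infimum of $\|D\|_p$ over all displacements.

Everything up to the end of Section~\ref{sec:lower} also applies, word for word, to the \emph{torus model}. In it there is a single particle, $\Gamma$ is a flat torus of dimension $d$, $\mu$ is the uniform measure, $\HH=\R^d$, and labels play no role.

\subsection{The heat flow and the gradient}
Let $B=(B^i)$ be a sequence of independent standard Brownian motions in $\R^d$. For $h\in\HH$, the series $\langle h,B_t\rangle$ is Gaussian with variance $t|h|^2$. Put $P_tF(z)=\E F(z+B_t)$.

The \emph{system started from $\nu$} is $X_t=X+B_t$, where $[X]\sim\nu$ and $B$ is independent of $X$. We write $\omega_t=[X_t]$, and $\nu_t$ for its law. Let $\G_t$ be the $\sigma$-field generated by the unlabelled family of trajectories after time $t$. It decreases with $t$, so martingales and stopping times in continuous time will always run backwards.

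To \emph{label at time $T$} means to permute the trajectories so that $X_T=e(\omega_T)$. With these labels, $X_t$ is $\G_t$-measurable for $t\le T$. The permutation does not depend on $t$, so it does not affect quantities such as $|\int_a^bu_t\dd t|$. We use three standard facts, see \cite{AKR,LP}.
\begin{itemize}
\item[(M)] Given $\omega_t$, the $\sigma$-field $\G_t$ is independent of the initial data and of $(B_s)_{s\le t}$.
\item[(R)] If $\nu=\mu$, then $\nu_t=\mu$. After labelling at time $T$, the process $(X_{T-s}-X_T)_{0\le s\le T}$ is a sequence of independent Brownian motions, independent of $\G_T$.
\item[(E)] For $F\in L^1(\mu)$, we have $P_tF\to\int F\dd\mu$ in $L^1(\mu)$ as $t\to\infty$.
\end{itemize}

Let $0\le F\in L^1(\mu)$. For $\mu$-almost every $[z]$, the map $z^i\mapsto P_tF(z)$ is finite almost everywhere, by Mecke's formula. Being a Gaussian convolution, it is then finite and smooth everywhere. Its gradient is the $i$-th coordinate of
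\begin{equation}\label{eq:grad}
\nabla P_tF(z)=t^{-1}\,\E[F(z+B_t)\,B_t],
\end{equation}
and each coordinate of this expectation converges absolutely. The formula extends to signed $F$ by linearity.

\begin{lemma}\label{L:convex}
If $P_t(F^2)(z)<\infty$, then $t\,|\nabla P_tF(z)|^2\le P_t(F^2)(z)$. If moreover $F\ge0$ and $P_tF(z)>0$, then for every $h\in\HH$,
\[
\log P_tF(z+h)\ge\log P_tF(z)+\langle\nabla\log P_tF(z),h\rangle-\frac{|h|^2}{2t}.
\]
\end{lemma}

\begin{proof}
The first claim is Bessel's inequality. For the second, the Cameron--Martin formula gives $P_tF(z+h)=\E[F(z+B_t)e^{\langle h,B_t\rangle/t-|h|^2/2t}]$. Apply Jensen's inequality under the probability measure with density $F(z+B_t)/P_tF(z)$.
\end{proof}

A vector field assigns a vector $v(x,\omega)\in\R^d$ to each atom $x$ of $\omega$. We write $v(z)=(v(z^i,[z]))_i$, and let $\LL^p\simeq L^p(\mu;\HH)$ be the space of fields with $|v|\in L^p(\mu)$. The formula $\vec P_tv(z)=\E\,v(z+B_t)$ defines a strongly continuous semi-group of contractions of $\LL^p$, which is self-adjoint on $\LL^2$ by (R). Since $\E[B_{s+t}-B_s\,|\,B_{s+t}]=\frac t{s+t}B_{s+t}$, formula \eqref{eq:grad} yields the commutation relation
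\begin{equation}\label{eq:comm}
\nabla P_{s+t}F=\vec P_s\nabla P_tF,\qquad F\in L^2(\mu).
\end{equation}

\begin{definition}
The measure $\nu$ is \emph{admissible} if, for every $t>0$, the configuration $\omega_t$ is almost surely locally finite and $\nu_t$ has a density $L_t$ with respect to $\mu$.
\end{definition}

Absolutely continuous measures are admissible. By the next lemma, so are all measures at finite distance from $\mu$.

\begin{lemma}\label{L:CM}
Let $(Y,D)$ be a displacement independent of $B$. For $\theta\in[0,1]$, set
\[
X^\theta_t=Y+\theta D+B_t,\quad \omega^\theta_t=[X_t^\theta],\quad
\xi_t=\frac{\langle D,B_t\rangle}t,\quad
\EE^\theta_t=\exp\Big(\theta\xi_t-\frac{\theta^2|D|^2}{2t}\Big).
\]
Then for $t>0$ the law of $\omega_t^\theta$ has a positive density $L^\theta_t$ with respect to $\mu$, and
\begin{equation}\label{eq:CM}
\frac{L_t^{\theta+\eta}}{L_t^\theta}(\omega_t^\theta)=\E\big[\EE^\eta_t\,\big|\,\omega^\theta_t\big],\qquad 0\le\theta\le\theta+\eta\le1 .
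\end{equation}
\end{lemma}

\begin{proof}
Conditionally on $(Y,D)$, the Cameron--Martin formula gives $\E F(\omega_t^{\theta+\eta})=\E[F(\omega_t^\theta)\EE_t^\eta]$ for bounded $F$. Use this first with $\theta=0$, where $L^0_t=1$, and then in general.
\end{proof}

We write $\EE_t=\EE^1_t$. On the event $\{|D|^2\le t\}$, Taylor's formula gives, for $1\le q<\infty$,
\begin{equation}\label{eq:taylor}
\E\big[|\EE_t-1|^q\,\big|\,D\big]^{1/q}\le C\frac{|D|}{\sqrt t},\qquad
\E\big[|\EE_t-1-\xi_t|^q\,\big|\,D\big]^{1/q}\le C\frac{|D|^2}t .
\end{equation}

\subsection{Time reversal and martingale inequalities}
Let $\nu$ be admissible. Denote by $\bP$ and $\bQ$ the laws of the unlabelled trajectories of the systems started from $\mu$ and from $\nu$. On $\G_t$, the density of $\bQ$ with respect to $\bP$ is $Z_t=L_t(\omega_t)$. By (R), we have $L_t=P_{t-s}L_s$ for $0<s<t$, so \eqref{eq:grad} applies and we may set
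\[
\ell_t=\log Z_t,\qquad u_t=\nabla\log L_t(X_t),\qquad A=\int_0^\infty t\,|u_t|^2\dd t .
\]
Unless $\bP$ is specified, these variables are evaluated on the system started from $\nu$. The next lemma is F\"ollmer's construction \cite{Fol,Leh} in our setting.

\begin{lemma}\label{L:follmer}
Label at time $T$ and let $0<t\le T$.
\begin{enumerate}
\item[(i)] Under $\bP$, the martingale $Z$ has a continuous version, and $Z_t-Z_T$ is the stochastic integral of $\nabla L_s(X_s)$ along the reversed paths.
\item[(ii)] Under $\bQ$, we have $\int_t^T|u_s|^2\dd s<\infty$ and
\[
X_t=X_T+\beta_{T-t}+\int_t^Tu_s\dd s,\qquad \ell_t=\ell_T+M_t+\frac12\int_t^T|u_s|^2\dd s .
\]
Here $\beta$ is a sequence of independent Brownian motions, independent of $\G_T$, and $M$ is a continuous local martingale with bracket $\int_t^T|u_s|^2\dd s$.
\item[(iii)] Under $\bQ$, conditionally on $\G_T$, each coordinate of $u$ is a martingale.
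\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\ee>0$ and work on $(\ee,T]$, conditionally on $\G_T$. By (R), the filtration is Brownian under $\bP$. Hence $Z-Z_T$ is the stochastic integral of some $\HH$-valued process $h$. Girsanov's theorem and It\^o's formula give (ii) with $h/Z$ in place of $u$.

Since $Z_\ee$ depends only on $X_\ee$, the paths under $\bQ$ are independent Brownian bridges given $X_\ee$. When $X_\ee$ is added to the filtration, the drift of $X^i$ is therefore the martingale $(X^i_\ee-X^i_t)/(t-\ee)$. By \eqref{eq:grad} and Bayes' formula, this martingale is integrable and its projection on $\G_t$ is $u^i_t$. This proves (iii), and shows that $h/Z=u$ by uniqueness of the drift. Finally, $h_t$ and $\nabla L_t(X_t)$ both vanish almost everywhere on $\{Z_t=0\}$, which gives (i).
\end{proof}

We use the Burkholder--Davis--Gundy (BDG) inequalities for Hilbert space valued martingales. They hold for $1\le p<\infty$, and for $0<p<\infty$ in the continuous case, with constants depending only on $p$, see \cite{MR}. We also use Stein's inequality \cite[Chapter~IV]{Ste}: for a monotone sequence of $\sigma$-fields $\mathcal F_k$, real random variables $U_k$ and $1<p<\infty$,
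\begin{equation}\label{eq:stein}
\Big\|\Big(\sum_k\E[U_k|\mathcal F_k]^2\Big)^{1/2}\Big\|_p\le C\,\Big\|\Big(\sum_kU_k^2\Big)^{1/2}\Big\|_p .
\end{equation}
By L\'epingle \cite{Lep}, it remains true for $p=1$ if $\mathcal F_k$ increases and $U_k$ is $\mathcal F_{k+1}$-measurable.

\section{Two-sided bounds on Wasserstein distances}\label{sec:bounds}

\subsection{An upper bound by time reversal}
The martingale property of $u$ produces cancellations between scales, which the next lemma quantifies.

\begin{lemma}\label{L:mart}
Let $\nu$ be admissible, $1\le p<\infty$ and $0\le a<T<\infty$. Then
\[
\Big\|\sup_{a<b<b'\le T}\Big|\int_b^{b'}u_t\dd t\Big|\Big\|_p\le C\,\Big\|\Big(\int_a^T(t-a)|u_t|^2\dd t\Big)^{1/2}\Big\|_p .
\]
\end{lemma}

\begin{proof}
Assume that the norm on the right, say $\kappa$, is finite. Label at time $T$, let $s_k=a+2^{-k}(T-a)$, and put
\[
I_k=\int_{s_k}^{s_{k-1}}u_t\dd t,\qquad A_k=\int_{s_k}^{s_{k-1}}(t-a)|u_t|^2\dd t,\qquad J_k=(s_k-a)\,u_{s_k}.
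\]
By the Cauchy--Schwarz inequality, $\int_{s_k}^{s_{k-1}}|u_t|\dd t\le\sqrt{A_k}$. Lemma~\ref{L:follmer}(iii) gives
\[
\E[I_{k+1}|\G_{s_k}]=\E[J_{k+1}|\G_{s_k}]=J_k/2 .
\]
Applying \eqref{eq:stein} to $U_k=|I_{k+1}|$, we get $\|(\sum_k|J_k|^2)^{1/2}\|_p\le C\kappa$. Moreover, $J_k+I_1+\dots+I_k$ is an $\HH$-valued martingale. Hence BDG gives $\|\sup_k|I_1+\dots+I_k|\|_p\le C\kappa$. Passing from the endpoints $s_k$ to arbitrary ones costs at most $2\sup_k\sqrt{A_k}$.
\end{proof}

\begin{proposition}\label{P:upper}
Let $1\le p<\infty$, and let $\nu$ be admissible with $\sqrt A\in L^p$. Then the improper integral $S=\int_0^\infty u_t\dd t$ converges in $L^p(\HH)$, the configuration $[X-S]$ has law $\mu$, and
\[
W_p(\mu,\nu)\le\|S\|_p\le C\,\big\|\sqrt A\big\|_p .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{L:mart} on $(0,\ee]$ and on $(T,T']$, and let $\ee\to0$ and $T\to\infty$. By dominated convergence, the integral defining $S$ converges, and the same lemma bounds its norm.

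Let $S_T=\int_0^Tu_t\dd t$. By Lemma~\ref{L:follmer}(ii), we have $[X-S_T]=[e(\omega_T)+\beta_T]$, which has law $\nu_{2T}$. This law tends to $\mu$ by (E). On the other hand, $[X-S_T]$ tends vaguely to $[X-S]$ in probability, since $S_T\to S$ in $L^p(\HH)$. Hence $[X-S]$ has law $\mu$.
\end{proof}

In particular, the Rubinstein distance satisfies $W_1(\mu,\nu)\le C\,\E\sqrt A$.

\subsection{Square function estimates}\label{sec:square}
In this part, $X_t=Y+B_t$ is the system started from $\mu$. Let $\T_t:\LL^2\to L^2(\mu)$ be the adjoint of $\sqrt t\,\nabla P_t$. It is a contraction by Lemma~\ref{L:convex}. From \eqref{eq:grad}, (M) and \eqref{eq:comm}, we get
\begin{equation}\label{eq:T}
\T_tv(\omega_t)=\frac1{\sqrt t}\,\E\big[\langle v(Y),B_t\rangle\,\big|\,\G_t\big],\qquad
\T_t\vec P_s=\sqrt{\frac t{t+s}}\;\T_{t+s}.
\end{equation}
The first formula also defines $\T_t$ as a bounded operator on $\LL^p$.

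The next estimate differs from the usual Littlewood--Paley inequalities in that each term is evaluated at a different point of the path. Its proof combines Rota's martingale, as used in \cite{Ste}, with the interpolation device of \cite{DR}.

\begin{proposition}\label{P:linear}
For $1<p<\infty$ and $v\in\LL^p$,
\[
\Big\|\Big(\sum_{j\in\Z}\T_{t_j}v(\omega_{t_j})^2\Big)^{1/2}\Big\|_p\le C\,\|v\|_p .
\]
\end{proposition}

\begin{proof}
By density, we may assume that $v\in\LL^2\cap\LL^p$. Let $\Delta_k=\vec P_{t_k}-\vec P_{t_{k+1}}$. Strong continuity and \eqref{eq:T} show that $\T_tv=\sum_{k\in\Z}\T_t\Delta_kv$ in $L^2$. It is therefore enough to sum over $m\in\Z$ the norms of the operators
\[
U_m:\LL^p\to L^p(\ell^2),\qquad U_mv=\big(\T_{t_j}\Delta_{j+m}v(\omega_{t_j})\big)_{j\in\Z}.
\]

We start with $L^2$. Put $k=j+m$ and $s=(t_j+t_k)/2$. By \eqref{eq:T},
\begin{equation}\label{eq:factor}
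\T_{t_j}\Delta_k=\sqrt{t_j/s}\;\T_s\,\vec P_s(\mathrm{Id}-\vec P_{t_k}).
\end{equation}
The operator $\T_s$ is a contraction. The remaining factor has spectral multiplier
\[
\sqrt{t_j/s}\;e^{-\lambda s}(1-e^{-\lambda t_k})\le\sqrt{t_j/s}\,(t_k/s)\,\lambda se^{-\lambda s}\le C\,2^{-|m|/2}\lambda se^{-\lambda s},\qquad\lambda\ge0 .
\]
For fixed $m$, the numbers $s$ form a geometric sequence of ratio $2$, so $\sum_j(\lambda se^{-\lambda s})^2\le C$. Hence $\|U_mv\|_2\le C2^{-|m|/2}\|v\|_2$.

Now let $1<q<\infty$. Use \eqref{eq:T} and \eqref{eq:stein}, and then the equivalence of Gaussian moments conditionally on $Y$. This gives
\[
\|U_mv\|_q\le C\Big\|\Big(\sum_j\frac{\langle\Delta_{j+m}v(Y),B_{t_j}\rangle^2}{t_j}\Big)^{1/2}\Big\|_q\le C\Big\|\Big(\sum_k|\Delta_kv(Y)|^2\Big)^{1/2}\Big\|_q .
\]
Let $d_k=\vec P_{t_{k-1}}v(X_{t_{k-1}})-\vec P_{t_k}v(X_{t_k})$. After labelling at a large time, (R) gives $\vec P_tv(X_t)=\E[v(X_0)|\G_t]$. So any finite stretch of the $d_k$ is a martingale difference sequence, and BDG and Doob's inequality give $\|(\sum_k|d_k|^2)^{1/2}\|_q\le C\|v\|_q$. With the original labels, $\E[d_k|Y]=\Delta_kv(Y)$. By Jensen's inequality, we conclude that $\|U_mv\|_q\le C\|v\|_q$ uniformly in $m$.

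Choose $q\neq p$ so that $p$ lies between $2$ and $q$. The Riesz--Thorin theorem shows that the norm of $U_m$ on $\LL^p$ decays exponentially in $|m|$.
\end{proof}

We now pass from infinitesimal displacements to finite ones.

\begin{proposition}\label{P:trunc}
Let $1<p<\infty$, and let $(Y,D)$ be a displacement from $\mu$ to $\nu$. Then
\[
\Big\|\Big(\sum_{j\in\Z}t_j\min\big(|Z_{t_j}-1|,1\big)^2\Big)^{1/2}\Big\|_{L^p(\bP)}\le C\,\|D\|_p .
\]
\end{proposition}

\begin{proof}
Let $R_j=\EE_{t_j}-1-\xi_{t_j}$. By \eqref{eq:CM} and (M), we have $Z_{t_j}-1=a_j+b_j+c_j$, where
\[
a_j=\E[\xi_{t_j}|\G_{t_j}],\quad
b_j=\E[R_j\car_{\{|D|^2\le t_j\}}|\G_{t_j}],\quad
c_j=\E[R_j\car_{\{|D|^2>t_j\}}|\G_{t_j}].
\]
Thus $\min(|Z_{t_j}-1|,1)\le|a_j|+|b_j|+y_j$, with $y_j=\min(|c_j|,1)$.

We have $\sqrt{t_j}\,a_j=\T_{t_j}v(\omega_{t_j})$ for the field $v(Y)=\E[D|Y]$. So Proposition~\ref{P:linear} handles the terms $a_j$.

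For the terms $b_j$, we remove the conditional expectations by \eqref{eq:stein}. We then condition on $D$, and use Minkowski's inequality and \eqref{eq:taylor} with $q=\max(p,2)$:
\[
\Big\|\Big(\sum_jt_jb_j^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_{t_j\ge|D|^2}\frac{|D|^4}{t_j}\Big)^{1/2}\Big\|_p\le C\|D\|_p .
\]

Finally, the sums $\Sigma_j=\sum_{i\le j}\sqrt{t_i}\,y_i$ satisfy $\Sigma_j\le4\sqrt{t_j}$, hence $\Sigma_j^p-\Sigma_{j-1}^p\le Ct_j^{p/2}y_j$. Also $\E[|R_j|\,|\,D]\le2+|D|/\sqrt{t_j}$. Since $(\sum_jt_jy_j^2)^{1/2}\le\sup_j\Sigma_j$ and $p>1$, we obtain
\[
\E\Big(\sum_jt_jy_j^2\Big)^{p/2}\le C\sum_jt_j^{p/2}\,\E|c_j|\le C\,\E\Big[|D|\sum_{t_j<|D|^2}t_j^{(p-1)/2}\Big]\le C\,\E|D|^p .\qedhere
\]
\end{proof}

\subsection{The matching lower bound}\label{sec:lower}
Because of the truncation, Proposition~\ref{P:trunc} does not see large values of the density. These are treated in Steps~3 and~4 of the proof of our first main result.

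\begin{theorem}\label{T:main}
Let $\mu$ be a homogeneous Poisson measure on the configuration space over $\R^d$, or the uniform measure on a flat torus, and let $1<p<\infty$. A probability measure $\nu$ satisfies $W_p(\mu,\nu)<\infty$ if and only if it is admissible and $\sqrt A\in L^p$. In that case $[X-S]$ has law $\mu$, and
\[
W_p(\mu,\nu)\le\|S\|_p\le C_p\,\Big\|\Big(\int_0^\infty t\,|\nabla\log L_t(X_t)|^2\dd t\Big)^{1/2}\Big\|_p\le C_p'\,W_p(\mu,\nu),
\]
where $C_p$ and $C_p'$ depend only on $p$.
\end{theorem}

\begin{proof}
Let $(Y,D)$ be a displacement from $\mu$ to $\nu$, and let $\delta>\|D\|_p$. By Lemma~\ref{L:CM} and Proposition~\ref{P:upper}, we only have to show that $\|\sqrt A\|_p\le C\delta$. Put $r=p/2$, and fix two powers of two $\ee<T$ with $\ee\le\delta^2$. Until Step~5, we assume that $D$ is bounded.

We work with all the systems $X^\theta$ of Lemma~\ref{L:CM} on one probability space. A superscript $\theta$ marks the objects attached to $X^\theta$, and is dropped when $\theta=1$. For $t\ge\ee$, we use the everywhere defined versions $L^\theta_t=P_{t-\ee/2}L^\theta_{\ee/2}$. Set
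\[
V^\theta=\int_\ee^T(t-\ee)\,|u^\theta_t|^2\dd t,\qquad K=\sup_{0\le\theta\le1}\big\|\sqrt{V^\theta}\big\|_p .
\]
By \eqref{eq:CM} and Jensen's inequality, all positive and negative moments of $Z_t^\theta$ under $\bP$ are bounded, uniformly in $\theta$ and $t\ge\ee/2$. By Lemma~\ref{L:convex}, all moments of $|u_t^\theta|$ are then bounded uniformly in $\theta$ and $t\ge\ee$. Hence $K<\infty$. Steps~1 to~4 establish that
\begin{equation}\label{eq:boot}
\|V\|_r\le C\,\delta\,(\delta+K).
\end{equation}

\smallskip\noindent\emph{Step 1: a stopping time.}
Let
\[
\tau=\sup\{t\in[\ee,T]:\ |Z_t-1|\ge1/2\},
\]
with $\tau=\ee$ if the set is empty. Consider the convex function $\psi(x)=(|x-1|-1/4)_+$. It is bounded by $|x-1|$ and by $C|x-1|^{2p}$. Hence \eqref{eq:CM} and \eqref{eq:taylor} give
\begin{equation}\label{eq:psi}
\E_\bP\,\psi(Z_t)\le\E\,\psi(\EE_t)\le C\,\E\min\big(1,(|D|^2/t)^p\big).
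\end{equation}
For $x\ge0$ with $|x-1|\ge1/2$, we have $1+x\le10\,\psi(x)$. By optional stopping, for $\ee\le t<T$,
\[
\bP(\tau>t)+\bQ(\tau>t)=\E_\bP\big[(1+Z_\tau)\car_{\{\tau>t\}}\big]\le10\,\E_\bP\,\psi(Z_t).
\]
Integrating against $t^{r-1}\dd t$ and using $\ee\le\delta^2$, we get
\begin{equation}\label{eq:tau}
\|\tau\|_r\le C\delta^2\qquad\text{under both }\bP\text{ and }\bQ .
\end{equation}

We also need to bound the negative part of $\ell_\tau$. If $Z_T\ge1/2$, then $\ell_\tau\ge-\log2$ by continuity. Otherwise $\tau=T$. Since $x|\log x|^r\le C\psi(x)$ on $(0,1/2)$, inequality \eqref{eq:psi} gives
\[
\E_\bQ\big[(T\ell_T^-)^r\car_{\{Z_T<1/2\}}\big]\le C\,T^r\,\E_\bP\,\psi(Z_T)\le C\,\E|D|^p .
\]
Therefore, under $\bQ$,
\begin{equation}\label{eq:neg}
\|\tau\,\ell_\tau^-\|_r\le C\delta^2 .
\end{equation}
We now write $V=V'+V''$, where $V'$ is the integral over $[\ee,\tau]$ and $V''$ the integral over $[\tau,T]$.

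\smallskip\noindent\emph{Step 2: times after $\tau$.}
The variable $V''$ vanishes outside the event $E=\{|Z_T-1|<1/2\}\in\G_T$. On $E$, we have $|Z_t-1|\le1/2$ for $\tau\le t\le T$. Under $\bP$, consider the vector valued martingale
\[
N_t=\car_E\,\big(\sqrt{t_j}\,(Z_{t\vee t_j\vee\tau}-1)\big)_{\ee\le t_j\le T},\qquad \ee\le t\le T .
\]
By Lemma~\ref{L:follmer}(i), its total bracket is
\[
\sum_{\ee\le t_j\le T}t_j\int_{t_j\vee\tau}^T|\nabla L_t(X_t)|^2\dd t\ge\frac12\int_\tau^Tt\,Z_t^2\,|u_t|^2\dd t\ge\frac{V''}8 .
\]
Its terminal value satisfies $|N_\ee|^2\le\tau+\sum_jt_j\min(|Z_{t_j}-1|,1)^2$. The BDG and Doob inequalities, \eqref{eq:tau} and Proposition~\ref{P:trunc} give $\E_\bP[(V'')^r]\le C\delta^p$. Since $V''$ is $\G_\tau$-measurable and $Z_\tau\le3/2$ on $E$, the same holds under $\bQ$:
\begin{equation}\label{eq:large}
\|V''\|_r\le C\delta^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: a pathwise bound on the log-density.}
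We claim that
\begin{equation}\label{eq:path}
\Big\|\Big(\int_\ee^\tau\ell_t\dd t\Big)_+\Big\|_r\le C\,\delta\,(\delta+K).
\end{equation}
Let $n\ge1$, $\theta_k=k/n$ and $t\in[\ee,T]$. Apply Lemma~\ref{L:convex} to $F=L^{\theta_k}_{\ee/2}$, at time $t-\ee/2$, with $z=X_t^{\theta_k}$ and $h=-D/n$. Its hypotheses hold almost surely, because $F\in L^2(\mu)$ and the law of $\omega_t^{\theta_k}$ is absolutely continuous. We get
\[
\ell_t^{\theta_k}-\log L_t^{\theta_k}(\omega_t^{\theta_{k-1}})\le\frac1n\langle u_t^{\theta_k},D\rangle+\frac{|D|^2}{n^2\ee}.
\]
On the other hand, \eqref{eq:CM} and the inequality $\log x\le x-1$ give
\[
\log L_t^{\theta_k}(\omega_t^{\theta_{k-1}})-\ell_t^{\theta_{k-1}}\le\E\big[\EE_t^{1/n}-1\,\big|\,\omega_t^{\theta_{k-1}}\big].
\]
Add these inequalities for $k=1,\dots,n$, and recall that $\ell^0_t=0$. This gives
\begin{equation}\label{eq:pointwise}
\ell_t\le\frac1n\sum_{k=1}^n\langle u_t^{\theta_k},D\rangle+\zeta_t+e_t,\qquad
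\zeta_t=\frac1n\sum_{k=1}^n\E\big[\,|\xi_t|\,\big|\,\omega_t^{\theta_{k-1}}\big].
\end{equation}
Here $\|e_t\|_p=O(1/n)$ uniformly on $[\ee,T]$, by \eqref{eq:taylor} applied to $D/n$. We choose jointly measurable versions. Then, almost surely, \eqref{eq:pointwise} holds for almost every $t$, so it may be integrated over $[\ee,\tau]$.

The first term contributes at most
\[
|D|\cdot\frac1n\sum_{k=1}^n\ \sup_{\ee\le b\le T}\Big|\int_\ee^bu_t^{\theta_k}\dd t\Big| .
\]
By H\"older's inequality and Lemma~\ref{L:mart}, applied to each system $X^{\theta_k}$ in its own filtration, this has $L^r$ quasi-norm at most $C\delta K$.

For the second term, let $\Xi_j=\int_\ee^{t_j}\zeta_t\dd t$ for $\ee\le t_j\le T$. Choosing $j$ with $t_{j-1}<\tau\le t_j$, we see that
\[
\int_\ee^\tau\zeta_t\dd t\le4\tau+\sup_j\,(\Xi_j-2t_j)_+ .
\]
Let $\chi=2|D||g|$, where $g$ is a standard normal variable independent of $D$. For every $t$, the variable $2\sqrt t\,|\xi_t|$ has the law of $\chi$. Apply Jensen's inequality to the probability measure $\mathrm dt/(2\sqrt{t\,t_j})$ on $(0,t_j)$, to the average over $k$, and to the conditional expectations. It gives $\E\varphi(\Xi_j)\le\E\varphi(\sqrt{t_j}\,\chi)$ for every non-decreasing convex $\varphi$.

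Let $m=\max(r,1)$, so that $m<p$. Since $(x-2t)_+^r\le t^{r-m}(x-t)_+^m$, we obtain
\begin{align*}
\E\sup_j\,(\Xi_j-2t_j)_+^r&\le\sum_jt_j^{r-m}\,\E\big(\sqrt{t_j}\,\chi-t_j\big)_+^m\\
&\le\E\Big[\chi^m\sum_{t_j<\chi^2}t_j^{(p-m)/2}\Big]\le C\,\E\chi^p\le C\delta^p .
\end{align*}
These bounds do not depend on $n$. Using \eqref{eq:tau} and letting $n\to\infty$ proves \eqref{eq:path}.

\smallskip\noindent\emph{Step 4: times before $\tau$.}
By Lemma~\ref{L:follmer}(ii),
\[
\frac{V'}2=\int_\ee^\tau\ell_t\dd t-(\tau-\ee)\,\ell_\tau-\int_\ee^\tau(M_t-M_\tau)\dd t .
\]
By integration by parts, the last integral is the stochastic integral of $(t-\ee)\car_{\{t<\tau\}}$ with respect to $M$. Its bracket is $\int_\ee^\tau(t-\ee)^2|u_t|^2\dd t\le\tau V$. By BDG, H\"older's inequality and \eqref{eq:tau}, its $L^r$ quasi-norm is at most $C\|\sqrt\tau\|_p\|\sqrt V\|_p\le C\delta K$. Together with \eqref{eq:path} and \eqref{eq:neg}, this gives $\|V'\|_r\le C\delta(\delta+K)$. In view of \eqref{eq:large}, inequality \eqref{eq:boot} follows.

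\smallskip\noindent\emph{Step 5: conclusion.}
For $\theta\in[0,1]$, apply \eqref{eq:boot} to the displacement $(Y,\theta D)$, with the same $\delta$, $\ee$ and $T$. The corresponding supremum is at most $K$, so $\|V^\theta\|_r\le C\delta(\delta+K)$. Hence $K^2\le C\delta(\delta+K)$. Since $K$ is finite, we get $K\le C\delta$. In particular,
\begin{equation}\label{eq:final}
\E_\bP\Big[Z_\ee\Big(\int_\ee^T(t-\ee)\,\frac{|\nabla L_t(X_t)|^2}{Z_t^2}\dd t\Big)^r\Big]\le C\delta^p .
\end{equation}

If $D$ is unbounded, let $L^{(n)}$ and $Z^{(n)}$ be the densities associated with $D\car_{\{|D|\le n\}}$. Then $Z^{(n)}_\ee\to Z_\ee$ in $L^1(\bP)$. By Doob's inequality, the continuous martingales $Z^{(n)}-Z$ tend to zero uniformly on $[\ee,T]$ in probability. Hence their brackets $\int_\ee^T|\nabla L^{(n)}_t-\nabla L_t|^2(X_t)\dd t$ tend to zero in probability. Moreover $\inf_{[\ee,T]}Z>0$ almost surely, because $Z_\ee>0$. Fatou's lemma therefore extends \eqref{eq:final} to $D$.

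Finally, let $\ee\to0$ and $T\to\infty$. Monotone convergence gives $\E_\bQ[A^r]\le C\delta^p$.
\end{proof}

\subsection{The Gaussian case}
Let $\gamma$ be the standard Gaussian measure on $\R^n$, equipped with the Euclidean distance. Let $X\sim\nu$, let $b$ be an independent standard Brownian bridge, and put $X_t=(1-t)X+b_t$ for $0\le t\le1$. Then $(X_{1-s})_{0\le s\le1}$ is F\"ollmer's process. Its drift is $u_t=\nabla\log L_t(X_t)$, where $L_t$ is the density of $X_t$ with respect to $\mathcal N(0,(1-t)\,\mathrm{Id})$. Here is our second main result.

\begin{theorem}\label{T:gauss}
Let $1<p<\infty$, and let $\nu$ be a probability measure on $\R^n$ with a finite moment of order $p$. With $S=\int_0^1u_t\dd t$, the vector $X-S$ has law $\gamma$, and
\[
W_p(\gamma,\nu)\le\|S\|_p\le C_p\,\Big\|\Big(\int_0^1t\,|u_t|^2\dd t\Big)^{1/2}\Big\|_p\le C_p'\,W_p(\gamma,\nu),
\]
where $C_p$ and $C'_p$ depend only on $p$.
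\end{theorem}

\begin{proof}
We follow the previous proof with $T=1$ and $\G_t=\sigma(X_s,\,s\ge t)$. Property (M) holds. When $\nu=\gamma$, the reversed process is a Brownian motion started at $0$. Thus $L_t=P_{t-s}L_s$ for the Euclidean heat semi-group, and Lemmas~\ref{L:follmer} and~\ref{L:mart} hold with the same proofs. In particular $X-S=\beta_1\sim\gamma$, and the first two inequalities follow. The last one requires three changes.

First, $X^\theta_t=(1-t)(Y+\theta D)+b_t$. Formula \eqref{eq:CM} holds with $\xi_t=\langle D,b_t\rangle/t$ and $\EE_t^\theta=\exp(\theta\xi_t-\theta^2(1-t)|D|^2/2t)$. The conditional variance of $\xi_t$ is at most $|D|^2/t$, and the estimates on $\xi_t$ and $\EE_t$ used only this upper bound.

Second, in Step~3 we take $h=-(1-t)D/n$. The resulting weight $1-t$ decreases and lies in $[0,1]$, so
\[
\Big|\int_\ee^\tau(1-t)\,u_t^\theta\dd t\Big|\le\sup_{\ee\le a\le1}\Big|\int_\ee^au^\theta_t\dd t\Big| .
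\]

Third, we need the analogue of Proposition~\ref{P:linear}. Only the indices $j<0$ matter, since $\xi_1=0$. With $t=1-e^{-s}$, the process $O_s=X^0_t/\sqrt{1-t}$ is a stationary and reversible Ornstein--Uhlenbeck process. Let $\vec P_s$ now be its semi-group, acting coordinatewise, and define
\[
\T_sv(O_s)=\E\big[\langle v(Y),b_t\rangle\,\big|\,\G_t\big]\big/\sqrt{t(1-t)} .
\]
The operators $\T_s$ are contractions on $L^2$ and are uniformly bounded on $L^p$. For $v(Y)=\E[D|Y]$, we have $\sqrt{t_j}\,|a_j|\le|\T_{s_j}v(O_{s_j})|$, where $s_j=-\log(1-t_j)\in[t_j,2t_j]$. By Gaussian integration by parts, the adjoint of $\T_s$ is $\sqrt{1-e^{-s}}\,\vec P_s\nabla$. Therefore
\[
\T_s\vec P_{s'}=\Big(\frac{1-e^{-s}}{1-e^{-s-s'}}\Big)^{1/2}\T_{s+s'} .
\]

Write $v=\vec P_1v+\sum_{k<0}\Delta_kv$. The first term satisfies $\|\T_{s_j}\vec P_1v\|_p\le C\sqrt{t_j}\,\|v\|_p$, which is summable over $j<0$. For the others, \eqref{eq:factor} becomes
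\[
\T_{s_j}\Delta_k=\Big(\frac{t_j}{1-e^{-s}}\Big)^{1/2}\T_s\,\vec P_s(\mathrm{Id}-\vec P_{t_k}),\qquad s=\frac{s_j+t_k}2\le1 .
\]
Here $1-e^{-s}\ge s/2$, and $s$ is within a factor $2$ of $(t_j+t_k)/2$. So the $L^2$ bound on $U_m$ still holds. The $L^q$ bound used only reversibility, \eqref{eq:stein} and Gaussian moments, and is unchanged. This proves the analogue of Proposition~\ref{P:linear}. Proposition~\ref{P:trunc}, restricted to $t_j\le1$, and Steps~1 to~5 then apply as written.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Distance estimates}
In this part, $\mu$ is a homogeneous Poisson measure, the uniform measure on a flat torus, or a standard Gaussian measure. The first two applications rest on the fact that $S$ does not depend on $p$.

\medskip\noindent\textbf{\textit{Interpolation.}}
Up to constants, $W_p(\mu,\nu)$ obeys H\"older's inequality as a function of $p$.

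\begin{proposition}
Let $1<p_0<p<p_1<\infty$ and $\frac1p=\frac{1-\alpha}{p_0}+\frac\alpha{p_1}$. For every $\nu$,
\[
W_p(\mu,\nu)\le C\,W_{p_0}(\mu,\nu)^{1-\alpha}\,W_{p_1}(\mu,\nu)^\alpha .
\]
\end{proposition}

\begin{proof}
We may assume that $W_{p_1}(\mu,\nu)<\infty$. Then $W_p(\mu,\nu)\le\|S\|_p\le\|S\|_{p_0}^{1-\alpha}\|S\|_{p_1}^\alpha$, and Theorem~\ref{T:main} or~\ref{T:gauss} bounds both factors.
\end{proof}

No such inequality holds between arbitrary measures, even in the plane. Let $x_0,\dots,x_{n-1}$ be the vertices of a regular polygon with unit sides, and let $m=n-\lceil n^{1/p}\rceil$. Compare the uniform measures on $\{x_0,\dots,x_{m-1}\}$ and $\{x_1,\dots,x_m\}$. Shifting every point shows that $W_{p_1}\le1$, and moving $x_0$ to $x_m$ shows that $W_{p_0}\to0$ as $n\to\infty$. But $W_p$ stays bounded away from zero. Indeed, any matching contains a chain from $x_0$ to $x_m$, which either jumps across the gap or goes around the polygon.

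\medskip\noindent\textbf{\textit{Superpositions and products.}}
The square of $W_2$ is additive over products. For larger exponents we obtain a rule of Rosenthal type.

\begin{proposition}
Let $2\le p<\infty$. Given finitely many pairs $(\mu^k,\nu^k)$, set
\[
R=\Big(\sum_kW_2(\mu^k,\nu^k)^2\Big)^{1/2}+\Big(\sum_kW_p(\mu^k,\nu^k)^p\Big)^{1/p}.
\]
\begin{enumerate}
\item[(i)] Suppose that the $\mu^k$ are homogeneous Poisson measures on $\Gamma$. Let $\mu$ and $\nu$ be the laws of the superpositions of independent processes with laws $\mu^k$ and $\nu^k$, respectively. Then $W_p(\mu,\nu)\le CR$.
\item[(ii)] Suppose that the $\mu^k$ are standard Gaussian measures, or uniform measures on flat tori, of arbitrary dimensions. Then, for the Euclidean product distance,
\[
R/2\le W_p\big(\textstyle\bigotimes_k\mu^k,\bigotimes_k\nu^k\big)\le CR .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the upper bounds, assume that $R<\infty$ and use independent couplings with displacements $S^k$. Rosenthal's inequality for non-negative independent variables gives
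\[
\Big\|\sum_k|S^k|^2\Big\|_{p/2}\le C\sum_k\|S^k\|_2^2+C\Big(\sum_k\|S^k\|_p^p\Big)^{2/p}.
\]
By our main theorems, used with both exponents $2$ and $p$, this is at most $CR^2$. For the lower bound in (ii), any displacement $D=(D^k)$ between the products satisfies $\|D\|_p^2\ge\sum_k\|D^k\|_2^2$ and $\|D\|_p^p\ge\sum_k\|D^k\|_p^p$.
\end{proof}

\medskip\noindent\textbf{\textit{Convergence to equilibrium.}}
The heat flow on $\Gamma$ has no spectral gap. It nevertheless converges in $W_p$ from every initial law at finite distance.

\begin{proposition}
Let $\mu$ be a homogeneous Poisson measure, let $1<p<\infty$, and assume that $W_p(\mu,\nu)<\infty$. Then $W_p(\mu,\nu_s)\to0$ as $s\to\infty$, and
\[
\big\|\nabla\log L_t\big\|_{L^p(\nu_t)}\le\frac Ct\,W_p(\mu,\nu),\qquad t>0 .
\]
\end{proposition}

\begin{proof}
For the initial law $\nu_s$, the variable $A$ is replaced by $\int_s^\infty(t-s)|u_t|^2\dd t$. This is dominated by $A$, which belongs to $L^{p/2}$ by Theorem~\ref{T:main}, and it tends to zero. Proposition~\ref{P:upper} gives the first claim. For the second, label at time $t$. Then $t\,u_t=2\,\E[\int_{t/2}^tu_s\dd s\,|\,\G_t]$, so $t\|u_t\|_p\le2\|\sqrt A\|_p$.
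\end{proof}

\subsection{Riesz transforms and the endpoints}
We conclude by linearizing Theorem~\ref{T:main} on the torus. Let $v$ be a smooth vector field, and let $\nu$ have density $1-\eta\dv v$, with $\eta>0$ small. The flow of $v/(1-s\dv v)$ for $0\le s\le\eta$ carries $\mu$ to $\nu$. Hence $W_p(\mu,\nu)\le\eta\|v\|_p+O(\eta^2)$. On the other hand, uniformly on the torus,
\[
\E[S\,|\,X]=\int_0^\infty P_t(\nabla\log L_t)(X)\dd t=\eta\,\nabla\Delta^{-1}\dv v\,(X)+O(\eta^2).
\]
Letting $\eta\to0$, the inequality $\|S\|_p\le C\,W_p(\mu,\nu)$ implies
\[
\|\nabla\Delta^{-1}\dv v\|_p\le C\,\|v\|_p .
\]
This is the known dimension-free bound for the matrix of second order Riesz transforms. For $d\ge2$, that operator is unbounded on $L^1$ and on $L^\infty$. The range $1<p<\infty$ therefore cannot be enlarged on the torus. In particular, the upper bound on the Rubinstein distance given by Proposition~\ref{P:upper} has no converse there.

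\begin{thebibliography}{99}

\bibitem{AXY} T. Alberts, Y. Xu and Q. Ye, \emph{Joint stochastic localization and applications}, arXiv:2505.13410.

\bibitem{AKR} S. Albeverio, Yu.~G. Kondratiev and M. R\"ockner, \emph{Analysis and geometry on configuration spaces}, J. Funct. Anal. \textbf{154} (1998), 444--500.

\bibitem{Bak} D. Bakry, \emph{\'Etude des transformations de Riesz dans les vari\'et\'es riemanniennes \`a courbure de Ricci minor\'ee}, S\'eminaire de Probabilit\'es XXI, Lecture Notes in Math. 1247, Springer, 1987, 137--172.

\bibitem{Dec} L. Decreusefond, \emph{Wasserstein distance on configuration space}, Potential Anal. \textbf{28} (2008), 283--300.

\bibitem{DJS} L. Decreusefond, A. Joulin and N. Savy, \emph{Upper bounds on Rubinstein distances on configuration spaces and applications}, Commun. Stoch. Anal. \textbf{4} (2010), 377--399; arXiv:0812.3221.

\bibitem{DR} J. Duoandikoetxea and J.~L. Rubio de Francia, \emph{Maximal and singular integral operators via Fourier transform estimates}, Invent. Math. \textbf{84} (1986), 541--561.

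\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai, \emph{The CLT in high dimensions: quantitative bounds via martingale embedding}, Ann. Probab. \textbf{48} (2020), 2494--2524.

\bibitem{EH} M. Erbar and M. Huesmann, \emph{Curvature bounds for configuration spaces}, Calc. Var. Partial Differential Equations \textbf{54} (2015), 397--430.

\bibitem{FU} D. Feyel and A.~S. \"Ust\"unel, \emph{Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space}, Probab. Theory Related Fields \textbf{128} (2004), 347--385.

\bibitem{Fol} H. F\"ollmer, \emph{Time reversal on Wiener space}, Stochastic Processes, Mathematics and Physics, Lecture Notes in Math. 1158, Springer, 1986, 119--129.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson process}, Cambridge University Press, 2018.

\bibitem{Led} M. Ledoux, \emph{On optimal matching of Gaussian samples}, Zap. Nauchn. Sem. POMI \textbf{457} (2017), 226--264.

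\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, \emph{Stein's method, logarithmic Sobolev and transport inequalities}, Geom. Funct. Anal. \textbf{25} (2015), 256--306.

\bibitem{Leh} J. Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{49} (2013), 885--899.

\bibitem{Lep} D. L\'epingle, \emph{Une in\'egalit\'e de martingales}, S\'eminaire de Probabilit\'es XII, Lecture Notes in Math. 649, Springer, 1978, 134--137.

\bibitem{MR} C. Marinelli and M. R\"ockner, \emph{On the maximal inequalities of Burkholder, Davis and Gundy}, Expo. Math. \textbf{34} (2016), 1--26.

\bibitem{Mey} P.-A. Meyer, \emph{Transformations de Riesz pour les lois gaussiennes}, S\'eminaire de Probabilit\'es XVIII, Lecture Notes in Math. 1059, Springer, 1984, 179--193.

\bibitem{Mik} D. Mikulincer, \emph{Stability of Talagrand's Gaussian transport-entropy inequality via the F\"ollmer process}, Israel J. Math. \textbf{242} (2021), 215--241.

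\bibitem{OV} F. Otto and C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000), 361--400.

\bibitem{Pey} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. \textbf{24} (2018), 1489--1501.

\bibitem{RS} M. R\"ockner and A. Schied, \emph{Rademacher's theorem on configuration spaces and applications}, J. Funct. Anal. \textbf{169} (1999), 325--356.

\bibitem{Ste} E.~M. Stein, \emph{Topics in harmonic analysis related to the Littlewood--Paley theory}, Annals of Mathematics Studies 63, Princeton University Press, 1970.

\end{thebibliography}

\end{document}
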